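# Calibrating a contrast before it enters the Bayesian formula: How accurate can credible regions be? Coverage errors below every power of the sample size, with applications in spatial statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soubeyrand, Carpentier, Desassis and Chadœuf (2008) showed that the posterior distribution built from a contrast is asymptotically normal. Its credible regions are valid only in the limit, and only when an information identity holds. Later corrections remove the second restriction but not the first. We construct a randomized transformation of the contrast which deals with both. The new posterior distribution is asymptotically normal with the sandwich variance of the original estimator, so no first-order efficiency is lost. For a sample of size $t$ and bounded, locally centered scores, its credible regions have coverage error at most $\exp(-t^{1/4})$ at all levels, plus the probability of a degenerate sample. The law of the data is neither specified nor simulated, and no mixing or Cramér condition is used. The construction rests on an exact pivot obtained from the independence polynomial of the neighborhood graph. In each of the three spatial examples of Soubeyrand et al., the coverage error is smaller than every power of $1/t$. For the Markov field this includes phase transition and critical points.

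**Key words.** Bernstein–von Mises theorem; Coverage error; Exact pivot; Quasi-Bayesian estimation; Spatial models.

# 1 Introduction

A contrast can stand in for a likelihood which is intractable, or which would require assumptions that the analyst does not wish to make. Soubeyrand et al. (2008) studied what happens when this substitution is made in the Bayesian formula. The contrast-based (CB) posterior distribution is asymptotically normal with variance $(tI_\theta)^{-1}$, whereas its mode has asymptotic variance $I_\theta^{-1}\Gamma_\theta I_\theta^{-1}/t$. Here $I_\theta$ is the limit Hessian of the contrast and $\Gamma_\theta$ is the limit variance of its normalized gradient. Credible regions are thus asymptotically valid when $\Gamma_\theta=I_\theta$, which these authors could arrange in one of their three examples. A similar theorem is due to Chernozhukov and Hong (2003); see Miller (2021) and Brunel (2026) for later versions.

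Three kinds of results on calibration are now available.

- The posterior distribution can be rescaled, tempered, or built from a studentized gradient (Ribatet et al., 2012; Müller, 2013; Stoehr and Friel, 2015; Syring and Martin, 2019; Frazier et al., 2023; Arena and Marsman, 2026; Tanaka, 2026). The guarantees for these methods are of first order: the coverage error tends to zero. The same holds for the studentized limit theorems which apply to Markov fields without mixing (Comets and Janžura, 1998; Deb, 2025).

- For frequentist regions and independent data, the Bartlett correction of empirical likelihood gives an error of order $t^{-2}$ (DiCiccio et al., 1991). A fixed number of bootstrap iterations gives a fixed power of $1/t$ (Beran, 1987; Hall and Martin, 1988). These results use Edgeworth expansions and Cramér's condition.

- Exact regions exist when the law of the scores is known or can be resampled (Besag and Clifford, 1989; Chernozhukov et al., 2009). For the mean of bounded independent data, Romano and Wolf (2000) give intervals which are conservative and asymptotically efficient.

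We show that the coverage error of a CB posterior distribution can be made smaller than every power of $1/t$, with no loss of first-order efficiency and no knowledge of the law of the data (Theorem 1). The data may be discrete and need not be mixing. To our knowledge this is new even for independent data. We also obtain confidence regions whose coverage equals the nominal level exactly (Theorem 2).

The limit theorem for the gradient, the convergence of the Hessian and the identity $\Gamma_\theta=I_\theta$ are no longer assumed. In exchange, the gradient must be a sum of smooth, locally centered terms. The method is randomized, and Section 3.1 explains why some randomization is needed.

Several ingredients are borrowed. For martingale differences $w_j$, the product $\prod(1+w_j)$ has mean one. McLeish (1974) used this to prove central limit theorems and Mykland (1995) to define a dual likelihood; the hedging arguments of Shafer and Vovk (2001) are related. We replace the product by an independence polynomial, which we control by the induction of Dobrushin (1996); see also Scott and Sokal (2005). We then turn the polynomial into a probability kernel, using a function of Ingham (1934) type and the flow of Moser (1965). Nearly positive signed kernels are used for reductions between statistical models by Lou et al. (2024). The last step matches posterior masses to confidence levels, in the spirit of Bickel and Ghosh (1990) and Martin (2025).

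Section 2 gives the setting. Section 3 contains the construction, the theorems and their proofs. Section 4 treats the three spatial models.

# 2 Background: Contrast-based posterior distributions

## 2.1 Estimator, posterior distribution and assumptions

Let $\Theta\subset\mathbb R^p$ be compact and convex, and let $\theta\in\Theta$ be the target. Let $U_t$ be a contrast with minimizer $\hat\theta_t$, and let $c$ be a prior density. The CB posterior density is

$$p_t(\alpha)\propto \exp\{-tU_t(\alpha)\}\,c(\alpha). \tag{1}$$

We assume that

$$\mathbf{grad}\,U_t(\alpha)=\frac1t\sum_{j=1}^t g_j(\alpha),$$

where the scores $g_j$ are observed functions. The indices are the vertices of a known graph, and $j\approx k$ means that $j$ and $k$ are equal or adjacent.

All bounds are expressed with one known number $\Lambda\ge2$, which may depend on $t$. Each $j$ has at most $\Lambda$ indices $k\approx j$, and the first two derivatives of $\log c$ have norm at most $\Lambda$. The only assumption on the law of the data is the following, for some $\varepsilon\ge0$.

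**(C)** There are random vectors $h_1,\dots,h_t$ such that

$$|h_j|\le\Lambda,\qquad E(h_j\mid h_k,\ k\not\approx j)=0, \tag{2}$$

and $\Pr\{\max_j|g_j(\theta)-h_j|>\varepsilon\}\le\varepsilon$.

The $h_j$ need not be observed. For an array $x=(x_1,\dots,x_t)$ of vectors, put

$$v_j(x)=\frac12\sum_{k\approx j}(x_jx_k'+x_kx_j'),\qquad \Gamma(x)=\frac1t\sum_jv_j(x).$$

Let $\hat\Gamma=\Gamma(g(\hat\theta_t))$, and let $\hat I$ be the Hessian of $U_t$ at $\hat\theta_t$. We call the sample *regular* if

- the $g_j$ are $C^4$, and their derivatives of orders $0$ to $4$ have norm at most $\Lambda$ on $\Theta$;
- the ball of radius $1/\Lambda$ about $\hat\theta_t$ lies in $\Theta$;
- the eigenvalues of $\hat I$ and $\hat\Gamma$ are at least $1/\Lambda$.

Regularity can be checked on the data. The probability of a degenerate sample is

$$\pi_t=\Pr\{\text{the sample is not regular, or }|\hat\theta_t-\theta|>1/(2\Lambda^2)\}.$$

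Until the end of Section 3, $C$ and $b$ denote large and small positive constants which depend only on $p$. We assume that $t\ge\Lambda^{C_0}$, where $C_0=C_0(p)$ is chosen last. Thus each factor $C\Lambda^C$ below is dominated by any of the fixed positive powers of $t$ that occur.

## 2.2 Examples

**Independent data.** Take the graph without edges. Bounded scores of mean zero satisfy (C) with $\varepsilon=0$. No model has to be correct.

**Finite range of dependence.** The same holds if $g_j(\theta)$ is independent of the family of scores at non-adjacent indices. Allowing $\varepsilon>0$ covers unbounded scores and an infinite range; see Section 4.1.

**Pseudo-likelihood.** For a Markov field on the graph, the score at site $j$ has mean zero given the values at all other sites. The scores at sites $k\not\approx j$ do not involve the value at $j$. Hence bounded scores satisfy (C) with $\varepsilon=0$, whatever the strength of the interaction.

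# 3 Incorporating a calibrated contrast in the Bayesian formula

## 3.1 The calibrated posterior distribution and its properties

Set

$$\delta=t^{-1/12},\qquad m=\lceil t^{4/5}\rceil,\qquad \rho=t^{4/9},\qquad r=t^{-1/36}.$$

Three auxiliary objects are drawn once, independently of each other and of the data:

- a list $J$ of $m$ independent uniform indices;
- a vector $\xi\sim\mathcal N(0,\mathrm{Id})$ in $\mathbb R^p$;
- a vector $\zeta$ with the fixed density $\psi$ of Lemma 1 below.

The density $\psi$ satisfies $|\partial^\nu\psi|\le\psi$ for every multi-index $\nu$. Let $\varphi$ be the density of $\xi+\delta\zeta$, and let $G(s)=\Pr(|\xi+\delta\zeta|\le s)$.

**The pivot.** Consider an array $x$ with $|x_j|\le\Lambda$. Let $\Gamma_J=m^{-1}\sum_{j\in J}v_j(x)$. Raise to $1/(2\Lambda)$ those eigenvalues of $\Gamma_J$ which are smaller, and let $A$ be the inverse square root of the resulting matrix. Let $D$ be the set of vertices at distance at least 3 from $J$. Its complement has at most $m\Lambda^2$ elements. Put

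$$W=t^{-1/2}A\sum_{j\in D}x_j,\qquad \Sigma=\mathrm{Id}-A\Gamma_JA\succeq0 .$$

For $z\in\mathbb C^p$, define

$$Q(z)=\sum_{S}\prod_{j\in S}\frac{z'Ax_j}{\sqrt t},\qquad F(z)=Q(z/\delta)\exp\Big(-\frac{z'W}{\delta}+\frac{z'A\Gamma_JAz}{2\delta^2}\Big). \tag{3}$$

The sum is over the subsets $S$ of $D$ which contain no two adjacent vertices. The empty set contributes 1.

For a power series $H=\sum H_\nu z^\nu$, write $\|H\|=\sum|H_\nu|$. If this is finite, the series $H(-\partial)\psi=\sum H_\nu(-\partial)^\nu\psi$ converges absolutely, and

$$|H(-\partial)\psi|\le\|H\|\,\psi. \tag{4}$$

Since $F(0)=1$, the function $F(-\partial)\psi$ is a probability density when $\|F-1\|\le1/2$. In that case let $T$ be the map defined in Section 3.2, which carries $\psi$ to this density. Otherwise let $T$ be the identity. The pivot is

$$\mathcal Z(x)=W+\Sigma^{1/2}\xi+\delta\,T(\zeta).$$

**The contrast.** Let $N$ be the closed ball of radius $r$ about $\hat\theta_t$. We say that the construction *succeeds* if the sample is regular, $\delta|\zeta|\le\rho$, and

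$$\|\Gamma_J(g(\cdot))-\Gamma(g(\cdot))\|_{C^3(N)}\le t^{-1/5}. \tag{5}$$

Here $\|f\|_{C^3}=\sum_{|\nu|\le3}\sup|\partial^\nu f|/\nu!$, which is a submultiplicative norm.

We shall see that, on success, $Z(\alpha)=\mathcal Z(g(\alpha))$ is a diffeomorphism of $N$ onto a set containing the ball $\{|z|\le\rho\}$. On this ball let

$$q(z)=c(\alpha)/|\det\nabla Z(\alpha)|,\qquad \alpha=Z^{-1}(z).$$

Write $\bar q(s)$ and $\bar\varphi(s)$ for the averages of $q$ and $\varphi$ over the sphere of radius $s$. The calibrated contrast is

$$U_t^*(\alpha)=\frac1t\log\frac{\bar q(|Z(\alpha)|)}{\bar\varphi(|Z(\alpha)|)}\quad\text{if }\alpha\in N\text{ and }|Z(\alpha)|\le\rho, \tag{6}$$

and $U_t^*=+\infty$ elsewhere. If the construction fails, we put $U_t^*\equiv0$.

Let $\Pi_t^*$ be the posterior distribution (1) built from $U_t^*$, and let $\theta_t^*$ be a mode of its density. For $0<a<1$, its credible region of level $a$ is

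$$\mathcal C_a=\big\{\alpha:\ \Pi_t^*\{\beta:U_t^*(\beta)<U_t^*(\alpha)\}\le a\big\}.$$

This is the region of highest posterior density relative to the prior. Its posterior mass is exactly $a$ on success, and it equals $\Theta$ on failure.

**Theorem 1.** *Assume (C) and $t\ge\Lambda^{C_0}$. Put $e_t=\exp(-t^{1/4})+t^2\varepsilon$.*

*(a) The coverage satisfies*

$$\sup_{0<a<1}\big|\Pr(\theta\in\mathcal C_a)-a\big|\le e_t+\pi_t. \tag{7}$$

*If $U_t$ is convex, then $\Pr(\theta\in\mathcal C_a)\ge a-e_t$ for all $a$, whatever the value of $\pi_t$.*

*(b) With the distance set to 1 on irregular samples,*

$$E\,\big\|\Pi_t^*-\mathcal N\big(\hat\theta_t,\ \hat I^{-1}\hat\Gamma\hat I^{-1}/t\big)\big\|_{TV}\le Ct^{-1/12}+e_t+\pi_t. \tag{8}$$

*(c) Let $M=\hat\Gamma^{-1/2}\hat I$. If $e_t+\pi_t\to0$, then $\sqrt tM(\theta_t^*-\hat\theta_t)\to0$ in probability and $\sqrt tM(\theta_t^*-\theta)\to\mathcal N(0,\mathrm{Id})$ in law.*

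Parts (b) and (c) are the two normality statements of Soubeyrand et al., now with matching variances. Part (a) is the main result. It is proved in Section 3.5, and the other parts in Section 3.6.

To see why randomization is used, take independent Bernoulli data and a non-randomized contrast which is symmetric in the observations. The level at which $\theta$ enters $\mathcal C_a$ is then a function of a binomial variable. Its law has an atom of size at least of order $t^{-1/2}$, so the left side of (7) is at least of that order.

## 3.2 The noise and its transport

**Lemma 1.** *There is a positive even density $\psi_*$ on $\mathbb R$ such that $\psi(y)=\prod_k\psi_*(y_k)$ satisfies*

1. *$|\partial^\nu\psi|\le\psi$ for all $\nu$;*
2. *$\psi(y)\le Ce^{-b|y|^{1/2}}$ and $\psi(y+w)\le C\psi(y)e^{C|w|^{1/2}}$;*
3. *$-\psi_*'(y)/\psi_*(y)\ge by/(1+y)^2$ for $y\ge0$.*

*Proof.* Let $f_0(y)=\prod_{n\ge1}\mathrm{sinc}^2(n^{-4/3}y)$. This function is entire, even, and nonnegative on $\mathbb R$. The bound $|\mathrm{sinc}\,z|\le e^{|\mathrm{Im}\,z|}\min(1,1/|z|)$ gives

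$$|f_0(y+iv)|\le C\exp(C|v|-b|y|^{3/4}).$$

Cauchy's formula on a circle of radius $n$ then gives $|f_0^{(n)}(y)|\le C^{n+1}e^{-b|y|^{3/4}}$.

Put $\omega(y)=e^{-|y|^{1/2}}$ and $f_1=f_0*\omega$. The ratio $\omega(y-w)/\omega(y)$ lies between $e^{-|w|^{1/2}}$ and $e^{|w|^{1/2}}$. Hence $f_1\asymp\omega$ and $|f_1^{(n)}|\le C^{n+1}\omega$.

Finally put $f_2(y)=\int_y^\infty sf_1(s)\,ds$. This function is even, and $f_2(y)\asymp(1+|y|)^{3/2}\omega(y)$. Since $f_2'=-yf_1$, we have $|f_2^{(n)}|\le C^nf_2$ for $n\ge1$, and $-f_2'/f_2\ge by(1+y)^{-3/2}$ for $y\ge0$. Take $\psi_*(y)$ proportional to $f_2(y/C)$. ∎

Property 2 implies $\varphi(z)\le Ce^{-b|z|^{1/2}}$, uniformly in $\delta\le1$. Since $(\rho/\delta)^{1/2}=t^{19/72}$, we obtain

$$G'\le C,\qquad \Pr(\delta|\zeta|>\rho)+1-G(\rho)\le\exp(-t^{0.26}). \tag{9}$$

**Definition of $T$.** Suppose that $\|F-1\|\le1/2$. Write $F-1=\sum_kz_kF_k$ by assigning each monomial to the first variable that it contains. For $0\le s\le1$, put

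$$f_s=\psi+s\,(F-1)(-\partial)\psi,\qquad V_s=\big(F_k(-\partial)\psi/f_s\big)_{k\le p}.$$

By (4), $f_s\ge\psi/2$ and $|V_s|\le1$. After division by $\psi$, the numerator and denominator of $V_s$ are absolutely convergent combinations of the functions $\partial^\nu\psi/\psi$. The derivatives of these functions up to order 3 are bounded uniformly in $\nu$. Those of $V_s$ are therefore bounded by $C$.

Let $T$ be the time-one map of $\dot y=V_s(y)$. We have $\partial_sf_s+\mathrm{div}(f_sV_s)=0$, so $f_s$ times the Jacobian of the flow is constant along trajectories. Hence $T(\zeta)$ has density $F(-\partial)\psi$. Also $|T(\zeta)-\zeta|\le1$.

**Lemma 2.** *For $s>0$, $\ \bar\varphi'(s)\le-bs(1+s)^{-2}\bar\varphi(s)$.*

*Proof.* Let $\phi$ be the standard normal density on $\mathbb R$, and let $f(y)=\psi_*(y/\delta)/\delta$. Then $\varphi$ is a product of copies of $\varphi_*=\phi*f$. For $z>0$, symmetry gives

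$$-\frac{\varphi_*'(z)}{\varphi_*(z)}=E\Big[\tanh(zY)\,\frac{-f'(Y)}{f(Y)}\Big],$$

where $Y$ has density proportional to $\{\phi(y-z)+\phi(y+z)\}f(y)$ on $(0,\infty)$.

This density is also proportional to $\cosh(zy)e^{-y^2/2}f(y)$, so the mass of $[0,\delta]$ is at most $C$ times that of $[\delta,2\delta]$. Since $f$ decreases, the mass of $[z+2,\infty)$ is at most $C$ times that of $[z+1,z+2]$. Thus $\Pr(\delta\le Y\le z+2)\ge b$.

On this event $-f'(Y)/f(Y)\ge b/Y$ by Lemma 1. Using $\tanh u\ge u/(1+u)$, we get $-\varphi_*'(z)/\varphi_*(z)\ge bz/(1+z)^2$. For a unit vector $e$, summing over the coordinates gives $e'\nabla\varphi(se)\le-bs(1+s)^{-2}\varphi(se)$. It remains to average over $e$. ∎

## 3.3 An exact pivot

For a fixed array $x$, let $\tilde k_x$ be the density of $\mathcal Z(x)$. Define also $k_x=E_J[Q(-\partial)\varphi]$, where $E_J$ averages over $J$.

**Theorem 2.** *Let $t\ge\Lambda^{C_0}$. For every array with $|x_j|\le\Lambda$, the function $k_x$ is a probability density, and*

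$$|k_x-\tilde k_x|\le\exp(-t^{1/3})\,\tilde k_x. \tag{10}$$

*For every random array $h$ satisfying (2),*

$$E\,k_h=\varphi. \tag{11}$$

So a draw from $k_h$ has exactly the density $\varphi$, whatever the law of $h$. Suppose that the scores are bounded by $\Lambda$ and that $\varepsilon=0$. For each $\alpha$ draw $Z^\circ(\alpha)$ from $k_{g(\alpha)}$. The region $\{\alpha:G(|Z^\circ(\alpha)|)\le a\}$ then has coverage exactly $a$. For Theorem 1 we use the consequence that the law of $\mathcal Z(h)$ is within $\exp(-t^{1/3})$ of $\varphi$ in total variation.

The proof needs a deterministic bound on $F$.

**Lemma 3.** *The logarithm of $F$ is an absolutely summable power series, and*

$$\|\log F\|\le\Lambda^C\big\{t^{1/6}\|\Gamma_J-\Gamma(x)\|+t^{-1/30}\big\}. \tag{12}$$

*Suppose moreover that $x$ is a $C^3$ function of a parameter in a ball of dimension at most $p$, with derivatives up to order 3 bounded by $\Lambda$. Suppose that $\Gamma_J\succeq\mathrm{Id}/(2\Lambda)$ on this ball and that $\|\Gamma_J-\Gamma(x)\|_{C^3}\le2t^{-1/5}$. Then $\Sigma=0$ and $\|A\|_{C^3}\le\Lambda^C$, and the derivatives of $T(\zeta)$ of orders 1 to 3 in the parameter are bounded by $C$.*

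*Proof.* For a set $B$ of vertices, let $Q_B(w)=\sum_S\prod_{j\in S}w_j$, summed over the subsets of $B$ without adjacent vertices. Give power series in $w$ the submultiplicative norm $\sum|a_\nu|(e\Lambda)^{-|\nu|}$. We claim that, for $j\in B$,

$$Q_B=Q_{B\setminus j}\,(1+y),\quad\text{where $y$ has norm at most }1/\Lambda.$$

Indeed $Q_B=Q_{B\setminus j}+w_jQ_{B'}$, where $B'=\{k\in B:k\not\approx j\}$. By induction on $|B|$, the ratio $Q_{B'}/Q_{B\setminus j}$ is a product of at most $\Lambda-1$ factors of norm at most $(1-1/\Lambda)^{-1}$. Its norm is therefore at most $e$, which proves the claim.

It follows that $\log Q_D$ has norm at most $t\log 2\le t$. Its terms of degrees one and two are

$$\sum_{j\in D}w_j-\frac12\sum_{j,k\in D,\ j\approx k}w_jw_k.$$

Now substitute $w_j=z'Ax_j/(\delta\sqrt t)$, a polynomial in $z$ of norm at most $\Lambda^C/(\delta\sqrt t)$. The terms of degree three or more have total norm at most $t\Lambda^C(\delta\sqrt t)^{-3}=\Lambda^Ct^{-1/4}$. In $\log F$ the linear terms cancel. The quadratic term is $z'A(\Gamma_J-\Gamma_D)Az/(2\delta^2)$, where

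$$\Gamma_D=t^{-1}\sum_{j,k\in D,\ j\approx k}x_jx_k'.$$

Since $\|\Gamma_D-\Gamma(x)\|\le\Lambda^Ct^{-1/5}$, (12) follows.

In the second situation $A=\Gamma_J^{-1/2}$, so $\Sigma=0$ and $\|A\|_{C^3}\le\Lambda^C$. Repeat the substitution, measuring the coefficients in the $C^3$ norm. This gives

$$\sum_\nu\|(F-1)_\nu\|_{C^3}\le\Lambda^Ct^{-1/30}\le1/2.$$

The field $V_s$ therefore has joint derivatives in $y$ and the parameter, up to order 3, bounded by $C$. The variational equations and Gronwall's lemma give the same bounds for its flow. ∎

*Proof of (11).* Fix $J$. The matrix $A$ depends only on the $h_k$ with $k$ at distance at most 1 from $J$. Take a nonempty set $S$ in (3) and $j\in S$. Then $A$ and the other vectors indexed by $S$ are functions of $(h_k)_{k\not\approx j}$. By (2), the term indexed by $S$ has mean zero. Thus $EQ=1$ as a polynomial, and (11) follows. ∎

*Proof of (10).* Fix $x$ and $J$. Let $\psi_\delta$ be the density of $\delta\zeta$, and let $k^0_J$ be the density of $W+\Sigma^{1/2}\xi+\delta\zeta$. We have $|W|\le\Lambda^C\sqrt t$, $\|\Sigma\|\le\Lambda^C$ and $(\sqrt t/\delta)^{1/2}=t^{7/24}$. Property 2 of Lemma 1 therefore gives

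$$e^{-t^{3/10}}\psi_\delta\le k_J^0\le e^{t^{3/10}}\psi_\delta. \tag{13}$$

In the convolution which defines $k_J^0$, replace the density $\psi$ of $\zeta$ by the signed density $F(-\partial)\psi$. By (3), the Fourier transform of the result is

$$e^{iu'W-u'\Sigma u/2}F(i\delta u)\hat\psi(\delta u)=Q(iu)\,e^{-|u|^2/2}\hat\psi(\delta u).$$

So the result is $Q(-\partial)\varphi$. By (4) and (12), for every $J$,

$$|Q(-\partial)\varphi|\le\|F\|\,k_J^0\le\exp(\Lambda^Ct^{1/6})\,k_J^0 .$$

The conditional density of $\mathcal Z(x)$ given $J$ always lies between $k_J^0/2$ and $3k_J^0/2$. It equals $Q(-\partial)\varphi$ whenever $\|F-1\|\le1/2$. By (12), this is the case if $\|\Gamma_J-\Gamma(x)\|\le t^{-1/5}$.

Now $\Gamma_J$ is an average of $m$ independent matrices with mean $\Gamma(x)$ and norm at most $\Lambda^3$. By Hoeffding's inequality, the remaining lists $J$ have probability at most $C\exp(-t^{2/5}/\Lambda^C)\le\exp(-t^{3/8})$. With (13) we obtain

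$$|k_x-\tilde k_x|\le\exp(-t^{3/8}+2t^{3/10})\,\psi_\delta,\qquad \tilde k_x\ge\tfrac12e^{-t^{3/10}}\psi_\delta .$$

This proves (10), and hence $k_x>0$. Finally $\int k_x=Q(0)=1$. ∎

## 3.4 Shape of the calibrated contrast

**Lemma 4.** *Suppose that the construction succeeds. Then $Z$ is a $C^3$ diffeomorphism of $N$ onto a set containing $\{|z|\le\rho\}$. The expression in (6) is a strictly increasing function of $|Z(\alpha)|$, and*

$$\mathcal C_a=\{\alpha\in N:\ G(|Z(\alpha)|)\le aG(\rho)\}. \tag{14}$$

*Proof.* By regularity and (5), $\Gamma_J\succeq3\,\mathrm{Id}/(4\Lambda)$ on $N$. So the second part of Lemma 3 applies to $x=g(\alpha)$. The average $t^{-1}\sum_{j\in D}g_j$ differs from $\mathbf{grad}\,U_t$ by at most $\Lambda^Ct^{-1/5}$ in $C^3$ norm, and $\mathbf{grad}\,U_t(\hat\theta_t)=0$. Hence the derivatives of $Z/\sqrt t$ of orders 1 to 3 are bounded by $\Lambda^C$, and

$$\|t^{-1/2}\nabla Z(\alpha)-M\|\le\Lambda^C\big(|\alpha-\hat\theta_t|+t^{-1/5}\big). \tag{15}$$

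Also $\|M^{-1}\|\le\Lambda^C$ and $|Z(\hat\theta_t)|\le\Lambda^Ct^{3/10}+\rho+1\le2\rho$.

The derivative of $t^{-1/2}M^{-1}Z$ is thus within $1/2$ of the identity on $N$. By the contraction principle, $Z$ is injective, and its image contains the ball of radius $\Lambda^{-C}r\sqrt t\ge4\rho$ about $Z(\hat\theta_t)$. This proves the first assertion.

As a function of $z/\sqrt t$, $\log q$ has its first two derivatives bounded by $\Lambda^C$. On $|z|\le\rho$, therefore, $q$ varies by a factor of at most 2, and

$$\|\nabla^2q\|\le\Lambda^Cq/t,\qquad |q(z)/\bar q(|z|)-1|\le\Lambda^C|z|/\sqrt t. \tag{16}$$

The derivative $\bar q'(s)$ is the average of $e'\{\nabla q(se)-\nabla q(0)\}$ over unit vectors $e$. Hence $|\bar q'(s)|\le\Lambda^Cs\,\bar q(s)/t$. Since $\rho^2=t^{8/9}$, Lemma 2 gives

$$\frac{d}{ds}\log\frac{\bar q(s)}{\bar\varphi(s)}\ge\frac{bs}{(1+s)^2},\qquad 0<s\le\rho. \tag{17}$$

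This is the second assertion.

Under $\Pi_t^*$, the vector $Z(\alpha)$ has density

$$\frac{q(z)}{\bar q(|z|)}\,\frac{\bar\varphi(|z|)}{G(\rho)},\qquad |z|\le\rho. \tag{18}$$

In polar coordinates, we see that $|Z(\alpha)|$ has distribution function $G/G(\rho)$ on $[0,\rho]$. Together with the monotonicity, this gives (14). ∎

The proof shows that $\log\bar q(s)-\log\bar q(0)=O(\Lambda^Cs^2/t)$. The correction in (6) is therefore of smaller order than the usual $t^{-1/2}$ effect of the prior, which it does not cancel.

## 3.5 Coverage of the credible regions

*Proof of Theorem 1(a).* We may assume that $t^2\varepsilon\le1$. Let $\mathcal B$ be the event that at least one of the following occurs:

- $\max_j|g_j(\theta)-h_j|>\varepsilon$;
- $\delta|\zeta|>\rho$;
- the sample is regular and (5) fails;
- $|W(h)|>4\rho$, where $W(h)$ is $W$ computed from the array $h$.

For the third event, condition on a regular sample. The functions $v_j(g(\cdot))$ have derivatives up to order 4 bounded by $\Lambda^C$. Hoeffding's inequality on a $1/t$-net of $N$ then bounds the probability by $\exp(-t^{3/8})$.

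For the fourth, write $W(h)=\mathcal Z(h)-\Sigma^{1/2}\xi-\delta T(\zeta)$, and use Theorem 2, (9) and the Gaussian tail of $\xi$. Altogether

$$\Pr(\mathcal B)\le\varepsilon+C\exp(-t^{0.26}). \tag{19}$$

Outside $\mathcal B$, the construction succeeds on every regular sample. Since $\|A^{-1}\|\le\Lambda^C$, we also have there

$$|\mathbf{grad}\,U_t(\theta)|\le\Lambda^C(\rho/\sqrt t+m/t)+\varepsilon<r/(2\Lambda). \tag{20}$$

Let $\mathcal E$ be the event that $\mathcal B$ does not occur, the sample is regular, and $|\hat\theta_t-\theta|\le1/(2\Lambda^2)$. Then $\Pr(\mathcal E^c)\le\pi_t+\Pr(\mathcal B)$.

On a regular sample, the Hessian of $U_t$ is at least $\mathrm{Id}/(2\Lambda)$ within distance $1/(2\Lambda^2)$ of $\hat\theta_t$. So, on $\mathcal E$,

$$|\hat\theta_t-\theta|\le2\Lambda\,|\mathbf{grad}\,U_t(\theta)|, \tag{21}$$

and (20) shows that $\theta\in N$.

We next claim that, outside $\mathcal B$, for a regular sample with $\theta\in N$,

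$$|Z(\theta)-\mathcal Z(h)|\le\Lambda^Ct^{3/2}\varepsilon. \tag{22}$$

This is trivial if $\varepsilon=0$. Otherwise consider the path $x(s)=g(\theta)+s\{h-g(\theta)\}/(t\varepsilon)$ for $0\le s\le t\varepsilon$. Each component has norm at most $\Lambda$ and speed at most $1/t$. Along the path, $\Gamma_J$ and $\Gamma$ differ from their initial values by at most $\Lambda^C/t$ in $C^3$ norm. So the second part of Lemma 3 applies. It bounds the derivative of $\mathcal Z(x(s))$ by $\Lambda^C\sqrt t$, which gives (22).

By (14), on $\mathcal E$ we have $\theta\in\mathcal C_a$ if and only if $G(|Z(\theta)|)\le aG(\rho)$. By Theorem 2, the law of $G(|\mathcal Z(h)|)$ is within $\exp(-t^{1/3})$ of the uniform law. Using (9) and (22), we get

$$|\Pr(\theta\in\mathcal C_a)-a|\le\Pr(\mathcal E^c)+e^{-t^{1/3}}+\{1-G(\rho)\}+\Lambda^Ct^{3/2}\varepsilon .$$

With (19), this proves (7).

Suppose now that $U_t$ is convex. On an irregular sample, $\mathcal C_a=\Theta$ covers $\theta$. On a regular sample, convexity along the segment from $\hat\theta_t$ to $\theta$ gives

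$$|\mathbf{grad}\,U_t(\theta)|\ge\min(|\hat\theta_t-\theta|,r)/(2\Lambda).$$

Outside $\mathcal B$, (20) again forces $\theta\in N$. Hence $\theta\notin\mathcal C_a$ implies either $\mathcal B$ or

$$G(|\mathcal Z(h)|)>aG(\rho)-\Lambda^Ct^{3/2}\varepsilon .$$

The union of these events has probability at most $1-a+e_t$. ∎

## 3.6 Normality of the posterior distribution and of its mode

*Proof of Theorem 1(b).* Again assume that $t^2\varepsilon\le1$, and work on $\mathcal E$. Put $z_0=Z(\hat\theta_t)$. Since $\sum_jg_j(\hat\theta_t)=0$,

$$|z_0|\le\Lambda^Ct^{-1/2}\Big(\Big|\sum_{j\notin D}h_j\Big|+m\varepsilon+m|\hat\theta_t-\theta|\Big)+\delta(|\zeta|+1).$$

By (2), $E|\sum_{j\in S}h_j|^2\le\Lambda^3|S|$ for every fixed set $S$. Using (21) and the independence of $D$ and $h$, we obtain

$$E(|z_0|1_{\mathcal E})\le\Lambda^Ct^{-1/10}+C\delta\le C\delta. \tag{23}$$

The density $\varphi$ is within $C\delta$ of the standard normal density $\phi_p$ in $L^1$. Spherical averaging does not increase this distance. By (9), (16) and (18), the posterior law of $Z(\alpha)$ is therefore within $C\delta$ of $\mathcal N(0,\mathrm{Id})$.

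Let $L(z)=\sqrt tM\{Z^{-1}(z)-\hat\theta_t\}$, so that $L(z_0)=0$. Suppose that $|z_0|\le1$. For $|z|\le\log t$ we have $|Z^{-1}(z)-\hat\theta_t|\le\Lambda^Ct^{-1/2}\log t$. By (15), on this ball,

$$\|\nabla L(z)-\mathrm{Id}\|\le\Lambda^Ct^{-1/5},\qquad |L(z)-z|\le|z_0|+\delta. \tag{24}$$

Consequently

$$\int_{|z|\le\log t}\big|\phi_p(L(z))\,|\det\nabla L(z)|-\phi_p(z)\big|\,dz\le C(|z_0|+\delta).$$

The normal mass outside this ball is less than $\delta$. By a change of variables, the posterior law of $L(Z(\alpha))=\sqrt tM(\alpha-\hat\theta_t)$ is within $C(|z_0|+\delta)$ of $\mathcal N(0,\mathrm{Id})$. This bound is trivial when $|z_0|>1$. Since $(M'M)^{-1}=\hat I^{-1}\hat\Gamma\hat I^{-1}$, (8) follows from (19) and (23). ∎

*Proof of Theorem 1(c).* On $\mathcal E$, compare the log posterior density at a point where $|Z|=s\le\rho$ with its value at $Z^{-1}(0)$. By (17), the difference is at most $\Lambda^Cs/\sqrt t-b\min(s^2,1)$. Hence $|Z(\theta_t^*)|\le\Lambda^C/\sqrt t$.

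By (23) and (24), $\sqrt tM(\theta_t^*-\hat\theta_t)=L(Z(\theta_t^*))$ tends to zero in probability. Likewise, using (22),

$$\sqrt tM(\theta-\hat\theta_t)=L(Z(\theta))=\mathcal Z(h)+o_P(1).$$

By Theorem 2, $\mathcal Z(h)$ converges in law to $\mathcal N(0,\mathrm{Id})$. ∎

## 3.7 Summary: inference with the calibrated posterior distribution

The analyst supplies the scores, the graph, the bound $\Lambda$ and a prior. To first order, the credible regions of $\Pi_t^*$ are the sandwich ellipsoids of the original contrast. Their coverage differs from the nominal level by at most $e_t+\pi_t$. It remains to bound $\varepsilon$ and $\pi_t$ in concrete models.

# 4 Applications to spatial models

In this section, constants may depend on the model, and $\theta$ is an interior point of $\Theta$.

## 4.1 Least squares for a variogram

We begin with a result for weakly dependent fields. It also covers i.i.d. data with unbounded scores. An array is called $\ell$-dependent if its restrictions to any two sets at sup-norm distance greater than $\ell$ are independent.

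**Proposition 1.** *Let $(g_j)_{j\in\mathbb Z^d}$ be stationary and observed on a cube of $t$ sites. Assume that, for some $\beta>0$:*

1. *$\Pr(\|g_0\|_{C^4}>u)\le Ce^{-u^\beta}$ for all $u>0$;*
2. *for each $\ell$ there is an $\ell$-dependent array with $E\|g_j-g_j^{\ell}\|_{C^1}^2\le Ce^{-\ell^\beta}$;*
3. *the limit contrast $K$, whose gradient is $Eg_0$, has its unique minimum at $\theta$;*
4. *its Hessian $I_\theta$ at $\theta$ and $\Gamma_\theta=\sum_kEg_0(\theta)g_k(\theta)'$ are positive definite.*

*For a small enough $\kappa>0$, take $\Lambda=t^\kappa$ and join the sites at distance at most $\ell=\lfloor t^{\kappa/(2d)}\rfloor$. Then there is $\gamma>0$ such that $e_t+\pi_t\le\exp(-t^\gamma)$ for large $t$.*

*Proof.* The value of $\gamma$ may decrease from line to line. Let $\bar g_j=g_j^\ell\,1\{\|g_j^\ell\|_{C^1}\le\Lambda/2\}$. Assumptions 1 and 2 give $E\|g_j-\bar g_j\|_{C^1}^2\le e^{-t^\gamma}$. Put $h_j=\bar g_j(\theta)-E\bar g_j(\theta)$. These vectors satisfy (2). Since $Eg_j(\theta)=0$, Markov's inequality and a union bound give (C) with $\varepsilon=e^{-t^\gamma}$. Similarly, with probability at least $1-e^{-t^\gamma}$, the derivative bounds required for regularity hold and $\max_j\|g_j-\bar g_j\|_{C^1}\le e^{-t^\gamma}$.

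The arrays $\bar g_j(\alpha)$, $\nabla\bar g_j(\theta)$ and $v_j(h)$ are $3\ell$-dependent and bounded by $\Lambda^3$. Split each into $(3\ell+1)^d$ families of independent variables. Apply Hoeffding's inequality, with a net in $\alpha$ for the first array. With probability at least $1-e^{-t^{1/3}}$, the three averages are within $t^{-1/4}$ of their means.

The first two means are within $e^{-t^\gamma}$ of $\mathbf{grad}\,K(\alpha)$ and $I_\theta$. The third tends to $\Gamma_\theta$, because assumption 2 makes the covariances summable.

On the intersection of these events, $U_t(\alpha)-U_t(\theta)$ is uniformly within $Ct^{-1/4}$ of $K(\alpha)-K(\theta)$, which is at least $b|\alpha-\theta|^2$. Hence $|\hat\theta_t-\theta|\le Ct^{-1/8}$. The Hessian and $\Gamma(g(\cdot))$ have Lipschitz constants at most $2\Lambda^3$, so $\hat I\to I_\theta$ and $\hat\Gamma\to\Gamma_\theta$ on these events. This bounds $\pi_t$. ∎

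Consider the Gaussian field on $\mathbb Z^2$ with covariance $e^{-\theta|u|}$, $\theta>0$, and variogram $\gamma_\theta(u)=1-e^{-\theta|u|}$. Least squares over a fixed finite set of nonzero lags $u$ gives

$$g_j(\alpha)=-\sum_u\partial_\alpha\gamma_\alpha(u)\big\{(X_{j+u}-X_j)^2/2-\gamma_\alpha(u)\big\}.$$

These scores have exponential tails. The spectral density $f$ of the field is positive and analytic, so the field is a moving average with exponentially decreasing coefficients. Truncating it gives assumption 2. Since $\partial_\alpha\gamma_\alpha(u)>0$, assumption 3 holds and $I_\theta>0$. Finally, $\Gamma_\theta$ is a positive multiple of

$$\int f(\lambda)^2\Big\{\sum_u\partial_\theta\gamma_\theta(u)(1-\cos\lambda'u)\Big\}^2d\lambda>0 .$$

The coverage error is thus at most $\exp(-t^\gamma)$. The procedure itself never uses the fact that the field is Gaussian.

## 4.2 Pseudo-likelihood for a Markov field

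Let $X_j\in\{0,1\}$ for $j\in\mathbb Z^2$, and let $n_j$ be the sum of the four neighbors of $X_j$. Suppose that

$$\Pr(X_j=1\mid X_k,\ k\ne j)=\sigma(\theta_1+\theta_2n_j),\qquad \sigma(u)=1/(1+e^{-u}).$$

The field is observed on a square of $t=n^2$ sites and on its border. The pseudo-likelihood contrast is convex, with scores

$$g_j(\alpha)=\{\sigma(\alpha_1+\alpha_2n_j)-X_j\}\,(1,n_j)'.$$

We use the nearest-neighbor graph. Soubeyrand et al. assumed mixing for this model, and regarded its calibration as impossible without discarding information.

**Proposition 2.** *For every interior $\theta$, every sufficiently large constant $\Lambda$, and every field with these conditional probabilities, stationary or not,*

$$\sup_a|\Pr(\theta\in\mathcal C_a)-a|\le2\exp(-t^{1/4})\quad\text{for large }t.$$

*Proof.* Condition (C) holds with $\varepsilon=0$, so it suffices to show that $\pi_t\le e^{-bt}$.

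For a stationary Gibbs measure $\mu$ with parameter $\theta$, put $I_\mu=E_\mu\nabla g_0(\theta)$ and $\Gamma_\mu=\sum_{k\approx0}E_\mu g_0(\theta)g_k(\theta)'$. We first bound these matrices below, uniformly in $\mu$. The events $n_0=0$ and $n_0=4$ have probabilities bounded away from zero, so $I_\mu\succeq b\,\mathrm{Id}$.

For $\Gamma_\mu$, fix a unit vector $v$ and a square $B$ of side $\ell$. Let $S_B$ be the sum of $v'g_j(\theta)$ over the sites in or adjacent to $B$. Given the field outside $B$, its mean is $O(\ell)$. If $B$ is filled with zeros or with ones, then $S_B=\ell^2v'm_0+O(\ell)$ or $S_B=\ell^2v'm_1+O(\ell)$ respectively, where

$$m_0=\sigma(\theta_1)(1,0)',\qquad m_1=\{\sigma(\theta_1+4\theta_2)-1\}(1,4)'.$$

These two vectors are linearly independent. For fixed $\ell$, both fillings have conditional probabilities bounded below. So for a large fixed $\ell$, the conditional variance of $S_B$ is bounded below, uniformly in $v$ and in the exterior configuration.

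Place of order $t$ such squares in the window, at mutual distances at least 4, and condition on their complement. The sums $S_B$ become independent. Thus $\mathrm{var}_\mu\{\sum_jv'g_j(\theta)\}\ge bt$. This variance equals $tv'\Gamma_\mu v+O(n)$, and hence $\Gamma_\mu\succeq b\,\mathrm{Id}$.

We now use the large deviation theorem for Gibbs fields (Föllmer and Orey, 1988; Georgii, 2011, chap. 15). It implies that, under any Gibbs measure of this model, the empirical field of the square lies outside a given weak neighborhood of the set of stationary Gibbs measures with probability at most $e^{-bt}$ for large $t$.

Up to $O(1/n)$, the gradient and the Hessian of $U_t$ at $\theta$, and the matrix $\Gamma(g(\theta))$, are averages of local functions under the empirical field. For any fixed $\eta>0$, they are therefore within $\eta$ of some triple $(0,I_\mu,\Gamma_\mu)$, except with exponentially small probability.

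For small $\eta$, convexity and the boundedness of the third derivatives then give $|\hat\theta_t-\theta|\le C\eta$. They also show that $\hat I$ and $\hat\Gamma$ are bounded below. Choosing first $\Lambda$ large and then $\eta$ small gives $\pi_t\le e^{-bt}$. ∎

## 4.3 Moments for an autosimilar model

The soil model of Soubeyrand et al. superposes cylinders of equal height and radius $u$. The cylinders form a Poisson process with intensity $\theta_1e^{-\theta_2u}$. Let $Y_j$ be the heights at equally spaced points of a transect, and let $\Theta\subset(0,\infty)^2$. We take as contrast the squared distance between the empirical and theoretical means of $(Y_j,Y_j^2)$.

Proposition 1 applies with $d=1$. The heights have a finite exponential moment, which gives assumption 1. Discarding the cylinders whose radius exceeds a small multiple of $\ell$ gives assumption 2. The mean $6\pi\theta_1/\theta_2^4$ and the variance $24\pi\theta_1/\theta_2^5$ determine $\theta$ with an invertible Jacobian. This gives assumption 3 and $I_\theta\succ0$.

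It remains to check that $v_1Y_j+v_2Y_j^2$ has positive long-run variance for $v\ne0$. If $v_2\ne0$, its second Poisson chaos contributes $2v_2^2\sum_k\mathrm{cov}(Y_0,Y_k)^2>0$. If $v_2=0$, this variance is $v_1^2\sum_k\mathrm{cov}(Y_0,Y_k)$, a sum of positive terms. The coverage error is again at most $\exp(-t^\gamma)$.

# 5 Discussion

Local centering of the scores is enough to produce an exact pivot, and this pivot is asymptotically equivalent to the studentized gradient. An Edgeworth correction estimates population cumulants, so it needs both a law of large numbers and a smooth sampling distribution. Here the identity $EQ=1$ holds exactly, and the cumulant-like terms in $\log Q$ are observed. The added noise removes their effect at all orders, sample by sample. This explains why discreteness and long-range order do not affect the error bound.

The result has limits. The constant $C_0$ and the exponents have not been optimized, and we make no claim about performance at moderate sample sizes. The bound (7) concerns joint credible regions; for marginal intervals, Theorem 1 gives only first-order validity. The randomization moves the mode by $O_P(t^{-1/12})$ standard errors. Finally, the assumptions of Section 2.1 are not implied by those of Soubeyrand et al., although they cover their three applications. Some restriction on the tails is necessary for any uniform guarantee (Bahadur and Savage, 1956). Whether the same accuracy can be reached for one component in the presence of nuisance parameters is left open.
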